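# Sharp Limits for Scale-Free Kaczmarz-Type Methods on Streaming Linear Systems with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battaglia, Cai, Chen, Ma, Needell and Wu recently proved that streaming quantile randomized Kaczmarz (QRK) converges linearly for $T$ iterations under up to about 7% Massart noise, using one update row and $O(\log T)$ further rows per iteration. We determine how far both numbers can be pushed within broad classes of update rules. We keep their model, in which rows are uniform on the sphere and the corruption values of a batch are chosen jointly, and we take the dimension $n$ large.

Call a method *scale-free* if its step is positively homogeneous in the current residuals. For scale-free methods that move along one predesignated row, by a length computed from the residuals, the corruption threshold is exactly $\beta_1\approx0.2895$. Above it, a single adversary stalls all such methods for $e^{\Omega(\sqrt n)}$ iterations, whatever the subsample size. Below it, a capped quantile sign method converges at rate $1-c/n$. With $m$ predesignated rows, the threshold is $\frac12-\Theta(\sqrt{\log m/m})$.

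For each $\beta<\frac12$ and $n\ll T\le e^{o(n)}$, the smallest batch size giving rate $1-c/n$ from every initial point is $(1+o(1))\log T/D_{\rm KL}(\beta\|1-\beta)$. Here the minimum is over all row-action methods that are scale-free or keep finitely many bits of memory.

## 1 Introduction

Consider recovering $\mathbf x^*\in\mathbb R^n$ from a stream of measurements

$$b_j=\langle\mathbf a_j,\mathbf x^*\rangle+\xi_j\epsilon_j,\qquad \mathbf a_j\sim{\rm Unif}(S^{n-1}),\quad \xi_j\sim{\rm Bernoulli}(\beta),\tag{1}$$

where an adversary picks the values $\epsilon_j$. Without corruption, randomized Kaczmarz [13] multiplies the expected squared error by $1-1/n$ at each step. Haddock, Needell, Rebrova and Swartworth [6] made it robust by computing a quantile of the absolute residuals of $D$ additional rows. Their QRK uses the quantile to accept or reject a projection, and their QuantileSGD uses it as a step length. Steinerberger [12] asked how much corruption QRK can withstand on a fixed Gaussian matrix.

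Cai, Chen, Ma and Wu [2] showed that, for small $\beta$, the subsample size QRK needs for $T$ iterations has order $\log T/\log(1/\beta)$. Chen, Liu, Needell and Yuan [3] proved analogous bounds, with the number of rows in place of $T$, for a variant that reuses a fixed partition of a finite system. Each of these lower bounds concerns one algorithm and leaves the leading constant open. Explicit sufficient conditions in the streaming model were obtained by Battaglia et al. [1], whose result we summarize.

**Theorem** ([1, Corollary 1 and Propositions 1–2], informal). *If $\beta<\beta^*(q)$, then streaming QRK with quantile level $q$ and $D=O(\log T)$ satisfies $\|\mathbf x_T-\mathbf x^*\|^2\le(1-c/n)^T\|\mathbf x_0-\mathbf x^*\|^2$ with high probability. For large $n$, $\max_q\beta^*(q)\approx0.069$.*

The coefficient of $\log T$ in that guarantee is at least $1/D_{\rm KL}(1-q\|\beta)$. One could hope to improve both constants with a better scale estimate, a softer acceptance rule, or tuned step sizes. Can such changes bring the corruption level up to $\frac12$? Can they remove the factor $\log T$? We answer both questions negatively and find the optimal constants. The classes of methods are defined in Section 2.2, and $n$ is large throughout.

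1. **The exact threshold for one update row.** Let the step along the update row be any positively homogeneous function of the $D+1$ residuals. It may be random and may be re-chosen at every iteration. The threshold for this class is $\beta_1=1/(1+\lambda^*)\approx0.2895$, where $\lambda^*$ solves
$$\lambda\cdot d_{\rm TV}\big(\mathcal N(0,1),\mathcal N(0,\lambda^2)\big)=1,\qquad\lambda>1.$$
See Theorem 2. The adversary does not depend on the method.

2. **Several update rows.** With $m$ predesignated update rows, the gap between the threshold and $\frac12$ has order $\sqrt{\log m/m}$ as $m\to\infty$. See Theorem 3.

3. **The exact leading constant of the batch size.** Let $\beta<\frac12$ and $n\ll T\le e^{o(n)}$. Convergence at rate $1-c/n$ from every initial point requires $(1-o(1))\log T/D_{\rm KL}(\beta\|1-\beta)$ rows per iteration, and this is attained. The lower bound allows any step in the span of the batch. It holds for scale-free methods, and also for arbitrary functions of the rows, the residuals and a finite memory. See Theorem 4 and Corollary 1.

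Two earlier positive results help locate these statements. First, SGD-exp [8] handles every $\beta<\frac12$ with one row per iteration. It is not scale-free, and its step schedule needs a bound on $\|\mathbf x^*\|$. Second, [6, Theorem 4] gives a streaming guarantee for QuantileSGD at $\beta=0.35$. Theorem 2 shows that such a guarantee cannot carry over to the model of [1]. There the corruption of the subsample may depend on whether the update row is corrupted, and our adversary uses exactly this freedom.

Section 2 sets up the model and the classes of methods. Section 3 contains the results and their proofs, Section 4 evaluates the constants, and Section 5 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $x_\pm=\max\{\pm x,0\}$. Logarithms are natural, and $D_{\rm KL}(p\|p')$ is the divergence between Bernoulli laws. Throughout, $0<\beta<\frac12$ and

$$\omega:=\frac{1-\beta}{\beta},\qquad I(\beta):=D_{\rm KL}(\beta\|1-\beta)=(1-2\beta)\log\omega .$$

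The $q$-quantile of $D$ numbers is their $\lceil qD\rceil$-th smallest.

**Lemma 1** (Chernoff bound). *Let $X\sim{\rm Bin}(D,p)$. Then $\mathbb P(X\le qD)\le e^{-D\cdot D_{\rm KL}(q\|p)}$ for $q\le p$. The same bound holds for $\mathbb P(X\ge qD)$ when $q\ge p$.*

### 2.1 The streaming model

We use the Massart model of [1, Definition 1]. Each iteration receives a batch of $N$ measurements (1), with all rows and indicators independent. The adversary chooses the corruption values jointly and may randomize. It knows $\mathbf x^*$, the whole past, and the current rows and indicators. It does not see the coins that the method tosses in the current iteration.

Let $\mathbf e_k=\mathbf x_k-\mathbf x^*$ and $\sigma=\|\mathbf e_k\|/\sqrt n$. Let $\mathbf u_k=\mathbf e_k/\|\mathbf e_k\|$, or any fixed unit vector if $\mathbf e_k=0$. The residuals are

$$r_j=\langle\mathbf a_j,\mathbf x_k\rangle-b_j=\sigma Z_j-\xi_j\epsilon_j,\qquad Z_j:=\sqrt n\,\langle\mathbf a_j,\mathbf u_k\rangle .$$

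Thus the adversary sets $r_j$ freely when $\xi_j=1$. We call $r_j/\sigma$ the *normalized residual*.

Given the past, the $Z_j$ are i.i.d. copies of a symmetric variable $Z$ with $\mathbb EZ^2=1$ and $\mathbb P(|Z|>t)\le2e^{-t^2/2}$. The density of $Z$ is proportional to $(1-z^2/n)_+^{(n-3)/2}$. By Scheffé's lemma, $Z$ converges in total variation to $G\sim\mathcal N(0,1)$ as $n\to\infty$.

### 2.2 Classes of methods

**Definition 1.** A *row-action method* sets $\mathbf x_{k+1}=\mathbf x_k-\mathbf v_k$, with $\mathbf v_k$ in the span of the current rows $\mathbf A=(\mathbf a_1,\dots,\mathbf a_N)$. All maps below are Borel and may depend on $n,N,T,\beta$.

- The method is *scale-free* if $\mathbf v_k=\Psi_k(\mathbf A,\mathbf r)$ with $\Psi_k(\mathbf A,t\mathbf r)=t\Psi_k(\mathbf A,\mathbf r)$ for all $t>0$. The map $\Psi_k$ may be chosen using the whole past and fresh coins.
- It is an *$m$-row method* if it is scale-free and $\Psi_k(\mathbf A,\mathbf r)=\sum_{j\le m}\psi_{k,j}(\mathbf r)\mathbf a_j$. Rows $1,\dots,m$ are the *update rows*. The other $D=N-m$ rows form the *subsample*.
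- It is *finite-state* if it has a state $z_k$ in a finite set of any size, and $(\mathbf v_k,z_{k+1})$ is a function of $(z_k,\mathbf A,\mathbf r)$ and fresh coins. No homogeneity is required, and the state may include the counter $k\le T$.

Streaming QRK and QuantileSGD are one-row methods. So are their relaxed, clipped and randomized versions, with any scale-equivariant statistic in place of the quantile. A method that compares the current residuals with a real number stored earlier, such as a sliding-window quantile, is in general outside these classes.

### 2.3 The ambiguity ratio

Let $F(t)=\mathbb P(|G|\le t)$. For $\lambda>1$, the densities of $|G|$ and $\lambda|G|$ cross once. Hence

$$\Delta(\lambda):=d_{\rm TV}(G,\lambda G)=\max_{x>0}\,[F(\lambda x)-F(x)],\tag{2}$$

and the maximum is attained at $x_\lambda=\sqrt{2\log\lambda/(\lambda^2-1)}$. The function $\Delta$ is continuous and increases strictly from $0$ to $1$. Define $\lambda_\beta$ by

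$$\Delta(\lambda_\beta)=\frac{\beta}{1-\beta}.$$

As $\beta$ runs over $(0,\frac12)$, $\lambda_\beta$ increases from $1$ to $\infty$ while $\omega$ decreases from $\infty$ to $1$. We let $\beta_1$ be the unique level at which $\lambda_\beta=\omega$. This agrees with the formula in the introduction.

## 3 Main Results

We first show that a corrupted subsample of any size cannot distinguish two error scales whose ratio is less than $\lambda_\beta$. This is the classical overlap argument for contamination neighborhoods [7, 4].

**Lemma 2.** *Fix $1\le\ell<\lambda_\beta$. For all large $n$ there is a law $\nu_\ell$ such that the adversary can make the normalized subsample residuals either an i.i.d. sample from $\nu_\ell$ or $\ell$ times such a sample, as it chooses. In each case the sample is independent of the update rows and their indicators.*

*Proof.* Let $f_0$ and $f_1$ be the densities of $Z$ and $Z/\ell$. As $n\to\infty$,

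$$\int\max\{f_0,f_1\}=1+d_{\rm TV}(Z,\ell Z)\to1+\Delta(\ell)<\frac1{1-\beta}.$$

So for large $n$ there is a probability density $\nu_\ell\ge(1-\beta)\max\{f_0,f_1\}$. For the first option, draw the corrupted normalized residuals independently from $(\nu_\ell-(1-\beta)f_0)/\beta$. For the second, draw them from $(\nu_\ell-(1-\beta)f_1)/\beta$ and multiply by $\ell$. ∎

### 3.1 Convergence of a capped quantile sign method

All our upper bounds come from one algorithm. It is a damped version of QuantileSGD [6], averaged over several rows as in [5], and it uses two quantiles. The first is chosen so that the adversary can typically move it only within a factor close to $\lambda_\beta$. This choice is in the spirit of the min–max bias scale estimates of Martin and Zamar [10]. The second lies just above level $\beta$ and serves only to prevent very large steps.

> **Algorithm 1.** Parameters: $m$, $D$, levels $q'<q$, cap $K$, damping $\eta$. At each iteration:
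>
> 1. Compute the quantiles $Q_q$ and $Q_{q'}$ of $|r_{m+1}|,\dots,|r_{m+D}|$.
> 2. Set $\displaystyle\mathbf x_{k+1}=\mathbf x_k-\eta\min\{Q_q,KQ_{q'}\}\cdot\frac1m\sum_{j\le m}{\rm sign}(r_j)\,\mathbf a_j$.

Algorithm 1 is an $m$-row method, and it is finite-state with a single state. Define

$$W:=\frac1m\sum_{j\le m}(1-2\xi_j)|G_j|,$$

where the $G_j$ are standard normal and independent of each other and of the indicators.

**Theorem 1.** *Suppose that*

$$\mathbb EW_+>\lambda_\beta\,\mathbb EW_-,\tag{3}$$

*and let $\varepsilon\in(0,1)$. There are parameters $q,q',K,\eta$ and constants $c,n_0,D_0>0$, depending only on $(\beta,m,\varepsilon)$, with the following property. For all $n\ge n_0$, $D\ge D_0$, $T\ge1$, all $\mathbf x_0,\mathbf x^*$ and every adversary, Algorithm 1 satisfies*

$$\mathbb P\big(\|\mathbf e_T\|^2\le e^{-cT/n}\|\mathbf e_0\|^2\big)\ge1-e^{-cT/n}-Te^{-(1-\varepsilon)I(\beta)D}.$$

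*Proof.* **Parameters.** Put $x=x_{\lambda_\beta}$ and

$$q:=(1-\beta)F(\lambda_\beta x)=\beta+(1-\beta)F(x).$$

By (3), we can choose $0<t_-<x$ and $t_+>\lambda_\beta x$ with $g:=t_-\mathbb EW_+-t_+\mathbb EW_->0$. Choose $q'\in(\beta,q)$ close to $\beta$ and $B\ge t_+$ large, so that

$$D_{\rm KL}\big(q'\,\|\,(1-\beta)F(B)\big)>(1-\varepsilon)I(\beta).$$

Choose $t_0>0$ with $\beta+(1-\beta)F(t_0)<q'$. Set $K=t_-/t_0$ and $\eta=g/(2K^2B^2)$.

**Quantile bounds.** Among the subsample rows, let $N_-(t)$ count those with $\xi_j=0$ and $|Z_j|\le t$. Let $N_+(t)$ count those with $\xi_j=1$ or $|Z_j|\le t$. Define

$$\mathcal G=\{N_+(t_-)<qD,\ N_-(t_+)\ge qD,\ N_+(t_0)<q'D\},\qquad\mathcal H=\{N_-(B)\ge q'D\}.$$

Then $\mathcal G\subset\mathcal H$. The counts $N_-(t)$ and $N_+(t)$ are binomial, with success probabilities tending to $(1-\beta)F(t)$ and $\beta+(1-\beta)F(t)$. By Lemma 1, there is $c_1>0$ such that, for all large $n$,

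$$\mathbb P(\mathcal G^c)\le3e^{-c_1D},\qquad\mathbb P(\mathcal H^c)\le e^{-(1-\varepsilon)I(\beta)D}.$$

If $\mathbf e_k=0$, then $Q_{q'}=0$ on $\mathcal H$ and the iterate does not move. Otherwise put $s=\min\{Q_q,KQ_{q'}\}/\sigma$. The number of subsample rows with $|r_j|\le t\sigma$ lies between $N_-(t)$ and $N_+(t)$. So for every adversary, $t_-\le s\le t_+$ on $\mathcal G$, and $s\le KB$ on $\mathcal H$.

**One step.** Let $W'=\frac1m\sum_{j\le m}(1-2\xi_j)|Z_j|$. Since ${\rm sign}(r_j)Z_j\ge(1-2\xi_j)|Z_j|$,

$$\|\mathbf e_{k+1}\|^2\le\|\mathbf e_k\|^2\Big(1-\frac{2\eta sW'-\eta^2s^2}{n}\Big).$$

The bounds on $s$ give

$$\mathbf 1_{\mathcal H}\,sW'\ge\mathbf 1_{\mathcal G}(t_-W'_+-t_+W'_-)-\mathbf 1_{\mathcal G^c}KB\,W'_- .$$

The variable $W'$ is independent of $\mathcal G$. It has second moment at most $1$ and converges in law to $W$, so $\mathbb EW'_\pm\to\mathbb EW_\pm$. For $n$ and $D$ large, the right side therefore has mean at least $g/2$. With $c=\eta g/4$, we get

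$$\mathbb E\big[\|\mathbf e_{k+1}\|^2\mathbf 1_{\mathcal H}\mid\text{past}\big]\le\Big(1-\frac{\eta g-\eta^2K^2B^2}{n}\Big)\|\mathbf e_k\|^2\le e^{-2c/n}\|\mathbf e_k\|^2 .$$

**Iteration.** As in [1, 2], let $\mathcal E$ be the event that $\mathcal H$ holds at all $T$ iterations. The tower property gives $\mathbb E[\|\mathbf e_T\|^2\mathbf 1_{\mathcal E}]\le e^{-2cT/n}\|\mathbf e_0\|^2$. Markov's inequality and a union bound for $\mathcal E^c$ finish the proof. ∎

### 3.2 Maximum tolerable corruption level

A lower bound on $\mathbb E\|\mathbf e_T\|^2$ would say little, because rare bad batches can make this mean huge even when QRK converges with high probability. We prove failure in a stronger sense.

**Definition 2.** The level $\beta$ *blocks* $m$-row methods if, for all large $n$, there is one adversary with the following property. For each $\theta\in(0,1)$ there are $c,n_0>0$, depending only on $(\beta,m,\theta)$, such that

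$$\mathbb P\Big(\min_{k\le T}\|\mathbf e_k\|\le\theta\|\mathbf e_0\|\Big)\le Te^{-c\sqrt n}$$

for all $n\ge n_0$, $D\ge0$, $T\ge1$, all $\mathbf x_0\ne\mathbf x^*$ and every $m$-row method.

For $m=1$ the idea is as follows. When the update row is corrupted, the adversary reverses its residual and makes the whole batch look $\omega$ times larger. A scale-free method then takes a step $\omega$ times longer, with the opposite effect on the error. Since $\beta\omega=1-\beta$, these steps cancel the first-order gain from clean update rows.

Write $\mathbf Z=(Z_1,\dots,Z_m)$. Call an adversary *$\lambda$-balanced* if at each iteration it produces residuals $\mathbf r=\sigma\Lambda\boldsymbol\rho$, where $\Lambda\in[1,\lambda]$ and $\boldsymbol\rho\in\mathbb R^N$ are random and

$$\mathbb E\big[\Lambda\mathbf Z\ \big|\ \text{past},\boldsymbol\rho,\|\mathbf Z\|\big]=0.\tag{4}$$

**Lemma 3** (No progress). *Let $\sqrt n\ge64\lambda^2$, $\theta\in(0,1)$ and $\mathbf e_0\neq0$. Against a $\lambda$-balanced adversary, every $m$-row method satisfies*

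$$\mathbb P\Big(\min_{k\le T}\|\mathbf e_k\|\le\theta\|\mathbf e_0\|\Big)\le\theta^{\sqrt n/(4\lambda^2)}+T\Big(2me^{-\sqrt n/(2m)}+m^2e^{-n/(8m^2)}\Big).$$

*Proof.* Let $\boldsymbol\psi=(\psi_{k,j}(\boldsymbol\rho))_{j\le m}$. By homogeneity, $\mathbf v_k=\sigma\Lambda\sum_j\psi_j\mathbf a_j$. Hence

$$\frac{\|\mathbf e_{k+1}\|^2}{\|\mathbf e_k\|^2}=1-\frac{2\Lambda\langle\boldsymbol\psi,\mathbf Z\rangle}{n}+\frac{\Lambda^2}{n}\Big\|\sum_{j\le m}\psi_j\mathbf a_j\Big\|^2.\tag{5}$$

Put $B=n^{1/4}$. Call the iteration *regular* if $\|\mathbf Z\|\le B$ and $|\langle\mathbf a_i,\mathbf a_j\rangle|\le1/(2m)$ for all $i<j\le m$. By the tail bound for $Z$, the second term in the lemma bounds the probability that one of the first $T$ iterations is not regular. In a regular iteration, $\|\sum_j\psi_j\mathbf a_j\|^2\ge\|\boldsymbol\psi\|^2/2$.

Define

$$\chi=\mathbf 1\{\|\mathbf Z\|\le B,\ \|\boldsymbol\psi\|\le4B\},\qquad X_k=\chi\Lambda\langle\boldsymbol\psi,\mathbf Z\rangle,\qquad V_k=\chi\|\boldsymbol\psi\|^2,$$

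and let $y=(V_k/2-2X_k)/n$. In a regular iteration the ratio (5) is at least $1+y$. If $\|\boldsymbol\psi\|\le4B$, this follows from $\Lambda\ge1$. If $\|\boldsymbol\psi\|>4B$, then $y=0$ and the last term of (5) dominates the middle one.

We have $|X_k|\le\lambda B\sqrt{V_k}$ and $V_k/2\le2B\sqrt{V_k}$, so $|y|\le4\lambda B\sqrt{V_k}/n$. The assumption on $n$ gives $|y|\le\frac12$ and $y^2\le V_k/(4n)$. Since $\log(1+y)\ge y-y^2$ on this range, every regular iteration satisfies

$$\log\frac{\|\mathbf e_{k+1}\|^2}{\|\mathbf e_k\|^2}\ge-\frac{2X_k-V_k/4}{n}.\tag{6}$$

Now condition on the past, the method's coins, $\boldsymbol\rho$ and $\|\mathbf Z\|$. This fixes $\boldsymbol\psi$, $\chi$ and $V_k$, and by (4) the variable $X_k$ has mean zero. With $\vartheta=1/(8\lambda^2B^2)$, Hoeffding's lemma bounds the conditional mean of $e^{2\vartheta X_k}$ by

$$e^{2\vartheta^2\lambda^2B^2V_k}=e^{\vartheta V_k/4}.$$

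So $\exp\big(\vartheta\sum_{i<k}(2X_i-V_i/4)\big)$ is a nonnegative supermartingale. By the maximal inequality, the probability that the sum ever reaches $2n\log(1/\theta)$ is at most $\theta^{2n\vartheta}=\theta^{\sqrt n/(4\lambda^2)}$. Summing (6) proves the lemma. ∎

We next construct balanced adversaries. Let $\mathcal C\subset[m]$ be the set of corrupted update rows, and let $M=m-2|\mathcal C|$. For every $S\subset[m]$,

$$\mathbb P(\mathcal C=S)=\omega^{m-2|S|}\,\mathbb P(\mathcal C=[m]\setminus S).\tag{7}$$

**Lemma 4** (Balanced adversary). *Suppose that $h\ge1$ and $\gamma\in[0,1)$ satisfy*

$$\mathbb E\big[M\mathbf 1_{|M|>h}\big]=\gamma\,\mathbb E\big[|M|\mathbf 1_{-h\le M<0}\big],\qquad\frac{\omega^h}{1-\gamma}<\lambda_\beta.\tag{8}$$

*Then a $\lambda_\beta$-balanced adversary exists for all large $n$. Consequently, $\beta$ blocks $m$-row methods.*

*Proof.* When $1\le|M|\le h$, put $\ell=\omega^{|M|}/(1-\gamma)$. This takes finitely many values in $[1,\lambda_\beta)$, so for large $n$ Lemma 2 applies to all of them. The adversary makes one of three moves, described in terms of normalized residuals.

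| Move | When | Corrupted update rows | Subsample | $\Lambda$ |
|---|---|---|---|---|
| Shrink | $0<M\le h$ | $-Z_j/\ell$ | i.i.d. $\nu_\ell$ | $1$ |
| Inflate | $-h\le M<0$, with probability $1-\gamma$ | $-\ell Z_j$ | $\ell\times$ i.i.d. $\nu_\ell$ | $\ell$ |
| Flip | otherwise | $-Z_j$ | unchanged | $1$ |

Define a label $J$ and a vector $\mathbf U\in\mathbb R^m$ as follows.

- For a shrink, $J=\mathcal C$ and $\mathbf U=\mathbf Z$.
- For an inflation, $J=[m]\setminus\mathcal C$ and $\mathbf U=-\mathbf Z$.
- For a flip, $J=*$ and $U_j=(1-2\xi_j)Z_j$.

A set label determines $\ell$. Let $\boldsymbol\rho'$ be the subsample part of $\boldsymbol\rho$. Given $\mathcal C$ and the move, the entries of $\mathbf U$ are i.i.d. copies of $Z$, by symmetry. They are independent of $\boldsymbol\rho'$, whose law depends only on $J$. Hence, given $J$, the pair $(\mathbf U,\boldsymbol\rho')$ is independent of $\mathcal C$ and the move.

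If $J=*$, then $\rho_j=U_j$ for $j\le m$. If $J=S$, then under both possible moves $\rho_j=-U_j/\ell$ for $j\in S$ and $\rho_j=U_j$ for $j\in[m]\setminus S$. Also $\|\mathbf Z\|=\|\mathbf U\|$. So $(J,\mathbf U,\boldsymbol\rho')$ determines $(\boldsymbol\rho,\|\mathbf Z\|)$, and (4) follows once we show that $\mathbb E[\Lambda Z_j\mid J,\mathbf U,\boldsymbol\rho']=0$.

On $\{J=S\}$ this conditional mean is

$$\frac{U_j}{\mathbb P(J=S)}\Big[\mathbb P(\mathcal C=S)-\ell(1-\gamma)\,\mathbb P(\mathcal C=[m]\setminus S)\Big],$$

which vanishes by (7). On $\{J=*\}$ it is $U_j\,\mathbb E[1-2\xi_j\mid J=*]$. By exchangeability this equals $U_j\,\mathbb E[M\mid J=*]/m$, which vanishes by (8). The final claim follows from Lemma 3. ∎

For one update row, conditions (3) and (8) meet exactly.

**Theorem 2** (One update row). *If $\beta<\beta_1$, then the conclusion of Theorem 1 holds with $m=1$. If $\beta_1<\beta<\frac12$, then $\beta$ blocks one-row methods.*

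*Proof.* For $m=1$ we have $\mathbb EW_+=(1-\beta)\mathbb E|G|$ and $\mathbb EW_-=\beta\,\mathbb E|G|$. So (3) reads $\omega>\lambda_\beta$, that is, $\beta<\beta_1$. With $h=1$ and $\gamma=0$, the equation in (8) holds because $|M|=1$. The inequality in (8) reads $\omega<\lambda_\beta$, that is, $\beta>\beta_1$. ∎

**Theorem 3** (Many update rows). *Fix $\kappa>0$, let $m$ be large enough depending on $\kappa$, and let $\beta=\frac12-\kappa\sqrt{\log m/m}$.*

1. *If $\kappa>\sqrt{\pi/8}$, then the conclusion of Theorem 1 holds.*
2. *If $\kappa<\sqrt{1/32}$, then $\beta$ blocks $m$-row methods.*

*Proof.* Let $\delta=1-2\beta=2\kappa\sqrt{\log m/m}$. All asymptotics are as $m\to\infty$.

We first estimate $\lambda_\beta$. By (2), $1-\Delta(\lambda)=\min_x[F(x)+1-F(\lambda x)]$. Treating $x\le1/\lambda$ and $x>1/\lambda$ separately gives the lower bound $\min\{1-F(1),F(1/\lambda)\}\ge c/\lambda$. Taking $x=\sqrt{2\log\lambda}/\lambda$ gives the upper bound $(\sqrt{2\log\lambda}+2)/\lambda$. Since $1-\Delta(\lambda_\beta)=\delta/(1-\beta)$, it follows that

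$$\lambda_\beta=m^{1/2+o(1)}.\tag{9}$$

*Part 1.* Put $t=\delta\sqrt{2/\pi}=\mathbb EW$. Then

$$\mathbb Ee^{-t(1-2\xi_1)|G_1|}=\mathbb E\cosh(tG)-\delta\,\mathbb E\sinh(t|G|)\le e^{t^2/2}-t^2=e^{-t^2/2+O(t^4)}.$$

Using $w_-\le e^{-mtw}/(mt)$ and $mt^4\to0$, we obtain

$$\frac{\mathbb EW_+}{\mathbb EW_-}\ge mt^2e^{mt^2/2-o(1)}=m^{4\kappa^2/\pi+o(1)}.$$

By (9), condition (3) holds for large $m$ when $4\kappa^2/\pi>\frac12$.

*Part 2.* Choose $\kappa'>\kappa$ with $8\kappa(\kappa+\kappa')<\frac12$, and let $h=2(\kappa+\kappa')\sqrt{m\log m}$. The variable $M$ is a sum of $m$ independent signs, with $\mathbb EM=2\kappa\sqrt{m\log m}$. Integrating Hoeffding's tail bound gives

$$\mathbb E[M\mathbf 1_{M>h}]\le m^{1/2-2\kappa'^2+o(1)}.$$

The Berry–Esseen theorem gives

$$\mathbb EM_-\ge\sqrt m\;\mathbb P(M\le-\sqrt m)=m^{1/2-2\kappa^2+o(1)},$$

since its $O(m^{-1/2})$ error is negligible when $2\kappa^2<\frac12$.

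By (7), $\mathbb E[|M|\mathbf 1_{M<-h}]\le\mathbb E[M\mathbf 1_{M>h}]$, and the right side is $o(\mathbb EM_-)$. So the equation in (8) has a solution with $0\le\gamma=o(1)$. Finally, $\log\omega=(2+o(1))\delta$, so $\omega^h=m^{8\kappa(\kappa+\kappa')+o(1)}$. By (9), the inequality in (8) holds for large $m$, and Lemma 4 applies. ∎

### 3.3 Minimum batch size

We now allow the step to use all $N$ rows and to depend on the rows themselves. The lower bound rests on one ambiguity. A batch with a few tiny residuals and many large ones may mean that the error is large and a few rows are corrupted. It may also mean that the error is tiny and most rows are corrupted. A method that does not move on such batches can be stalled, and a method that does move can be thrown far away. This is a dynamic form of the trade-off between implosion and explosion of scale estimators (see, e.g., [11]).

We first bound the progress of a single step.

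**Lemma 5.** *Let $n\ge8$, $N\le n/2$ and $y=8(N+2\log T)/n$. For any row-action method and any adversary, with probability at least $1-1/T$ we have $\|\mathbf e_{k+1}\|^2\ge e^{-y}\|\mathbf e_k\|^2$ for all $k<T$.*

*Proof.* Let $Y$ be the squared distance from $\mathbf u_k$ to the span of the batch, so that $\|\mathbf e_{k+1}\|^2\ge Y\|\mathbf e_k\|^2$. Then $Y\sim{\rm Beta}(a,b)$ with $a=(n-N)/2$ and $b=N/2$. Put $s=n/8$, so that $a-s\ge s\ge1$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$,

$$\log\mathbb EY^{-s}=\log\frac{\Gamma(a-s)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b-s)}=\int_{a-s}^a\!\int_0^b(\log\Gamma)''(x+w)\,dw\,dx\le\frac{2sb}{a-s}\le N.$$

Hence $\mathbb P(Y<e^{-y})\le e^{N-sy}=T^{-2}$. A union bound finishes the proof. ∎

For $S\subset[N]$ and $\mathbf e,\mathbf e'\in\mathbb R^n$, consider the residuals

$$r_j=\langle\mathbf a_j,\mathbf e\rangle\quad(j\notin S),\qquad r_j=\langle\mathbf a_j,\mathbf e'\rangle\quad(j\in S).$$

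Let $p_S(\mathbf e,\mathbf e';t)$ be the probability that the method, shown these residuals, takes a step of norm greater than $t$. The probability is over the fresh rows and coins, given the past. For $H\ge1$, write $\mathcal B(R)=\{\mathbf e:R/H\le\|\mathbf e\|\le HR\}$.

The next lemma is immediate for scale-free methods. For finite-state methods, Ramsey's theorem supplies a scale at which the method behaves almost as if it were scale-free. Using Ramsey's theorem to regularize an algorithm is an idea familiar from Yao [14].

**Lemma 6.** *Fix a scale-free or finite-state method, $H\ge1$, $\eta\in(0,1)$ and $\zeta>0$. There is $R>0$ with the following property. Whenever $\mathbf e_k\in\mathcal B(R)$, for each $S\subset[N]$ there are vectors $\mathbf e_S^-,\mathbf e_S^+$, determined by the past, such that*

$$p_S(\mathbf e_k,\mathbf e_S^-;\eta R)\le p_S(\mathbf e_S^+,\mathbf e_k;2HR)+\zeta.\tag{10}$$

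*For a scale-free method, every $R>0$ works.*

*Proof.* Let $\mu=2H/\eta$. For a scale-free method, take $\mathbf e_S^-=\mathbf e_k/\mu$ and $\mathbf e_S^+=\mu\mathbf e_k$. The second residual vector is $\mu$ times the first, so the two probabilities are equal.

For a finite-state method, $p_S$ depends on the past only through the state $z$, and we write it as $p_{z,S}$. For positive integers $i<l$, define

$$w_{z,S}(i,l)=\sup_{\mathbf e\in\mathcal B(\mu^l)}\ \inf_{\mathbf e'\in\mathcal B(\mu^i)}p_{z,S}(\mathbf e,\mathbf e';\eta\mu^l).$$

Color the pair $\{i,l\}$ by the array $(\lfloor3w_{z,S}(i,l)/\zeta\rfloor)_{z,S}$. There are finitely many colors, so Ramsey's theorem gives a monochromatic triple $i<l<l'$. In particular,

$$w_{z,S}(i,l)\le w_{z,S}(l,l')+\zeta/3\qquad\text{for all }z,S.$$

Take $R=\mu^l$. For each $\mathbf e\in\mathcal B(R)$ there is $\mathbf e^-\in\mathcal B(\mu^i)$ with

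$$p_{z,S}(\mathbf e,\mathbf e^-;\eta R)\le w_{z,S}(i,l)+\zeta/3.$$

The set of such pairs $(\mathbf e,\mathbf e^-)$ is Borel. By the Jankov–von Neumann theorem [9, Theorem 18.1], $\mathbf e^-$ can be chosen as a universally measurable function of $\mathbf e$.

There is also $\mathbf e^+\in\mathcal B(\mu^{l'})$ with

$$p_{z,S}(\mathbf e^+,\mathbf e;\eta\mu^{l'})\ge w_{z,S}(l,l')-\zeta/3\qquad\text{for all }\mathbf e\in\mathcal B(R).$$

Since $\eta\mu^{l'}\ge2HR$, these three inequalities give (10). ∎

**Theorem 4.** *Let $n\ge8$, $1\le N\le n/2$, $T\ge1$ and $L>0$. For an integer $0\le d\le N/2$, let $\pi_d=\mathbb P(X<d\text{ or }X\ge N/2)$, where $X\sim{\rm Bin}(N,\beta)$. For every scale-free or finite-state row-action method, there are an initial error $\mathbf e_0\ne0$ and an adversary such that*

$$\mathbb P\big(\|\mathbf e_T\|^2\le e^{-L}\|\mathbf e_0\|^2\big)\le\frac1T+\frac{16(N+2\log T)}{nL}\big(T\pi_d+2\omega^{N-2d}\big).\tag{11}$$

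*For a scale-free method, any $\mathbf e_0\ne0$ can be used.*

*Proof.* Let $y$ be as in Lemma 5 and put $H=e^{Ty/2}$. Choose $\eta\in(0,1/H)$ with $(1-\eta H)^{2T}\ge e^{-L/2}$. Apply Lemma 6 with $\zeta=1/T$, and start from $\|\mathbf e_0\|=R$. Let $\tau$ be the smaller of $T$ and the first $k$ with $\mathbf e_k\notin\mathcal B(R)$.

**The adversary.** Let $\mathcal C\subset[N]$ be the corrupted set at an iteration $k<\tau$.

- If $d\le|\mathcal C|<N/2$, put $S=\mathcal C$ and set $r_j=\langle\mathbf a_j,\mathbf e_S^-\rangle$ for $j\in\mathcal C$.
- If $N/2<|\mathcal C|\le N-d$, put $S=[N]\setminus\mathcal C$ and set $r_j=\langle\mathbf a_j,\mathbf e_S^+\rangle$ for $j\in\mathcal C$.

In all other cases the adversary changes nothing.

**Few steps are active.** Call a step *active* if $\|\mathbf v_k\|>\eta R$, and *explosive* if $\|\mathbf v_k\|>2HR$. For $d\le|S|<N/2$, we have $\mathbb P(\mathcal C=S)\le\omega^{N-2d}\,\mathbb P(\mathcal C=[N]\setminus S)$. The set $\mathcal C$ is independent of the rows and coins. So (10) gives, on $\{k<\tau\}$,

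$$\begin{aligned}\mathbb P(\text{active}\mid\text{past})&\le\pi_d+\sum_{d\le|S|<N/2}\mathbb P(\mathcal C=S)\,p_S(\mathbf e_k,\mathbf e_S^-;\eta R)\\&\le\pi_d+\frac1T+\omega^{N-2d}\,\mathbb P(\text{explosive}\mid\text{past}).\end{aligned}$$

An explosive step takes the error out of $\mathcal B(R)$, so at most one step with $k<\tau$ is explosive. Let $N_{\rm act}$ be the number of active steps with $k<\tau$. Summing over $k$ gives

$$\mathbb EN_{\rm act}\le T\pi_d+1+\omega^{N-2d}\le T\pi_d+2\omega^{N-2d}.\tag{12}$$

**Convergence needs many active steps.** Suppose that the event of Lemma 5 holds and that $\|\mathbf e_T\|^2\le e^{-L}R^2$. Then for every $k\le T$,

$$R/H\le\|\mathbf e_k\|\le H\|\mathbf e_T\|\le HR,$$

so $\tau=T$. An inactive step multiplies the squared error by at least $(1-\eta H)^2$, and an active step multiplies it by at least $e^{-y}$. Thus $e^{-L}\ge e^{-L/2-yN_{\rm act}}$, which means $N_{\rm act}\ge L/(2y)$. Markov's inequality, (12) and Lemma 5 give (11). ∎

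**Corollary 1** (Optimal batch size). *Fix $\beta\in(0,\frac12)$ and $\varepsilon\in(0,1)$. Let $n\to\infty$ with $T/n\to\infty$ and $\log T=o(n)$.*

1. *If $N\ge(1+\varepsilon)\log T/I(\beta)$, then for some $c>0$ and suitable fixed $m,q,q',K,\eta$, Algorithm 1 achieves $\|\mathbf e_T\|^2\le e^{-cT/n}\|\mathbf e_0\|^2$ with probability $1-o(1)$. This holds uniformly over initial errors and adversaries. For $\beta<\beta_1$ one can take $m=1$.*
2. *If $N\le(1-\varepsilon)\log T/I(\beta)$, then for every fixed $c>0$ and every scale-free or finite-state row-action method, some initial error and some adversary make that probability $o(1)$.*

*Proof.* As $m\to\infty$, $W$ converges in $L^1$ to $(1-2\beta)\sqrt{2/\pi}>0$. So (3) holds for some fixed $m$, and for $m=1$ when $\beta<\beta_1$. Part 1 follows from Theorem 1, applied with $D=N-m$ and with an $\varepsilon'$ such that $(1-\varepsilon')(1+\varepsilon)>1$.

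For part 2 we may assume $N=\lfloor(1-\varepsilon)\log T/I(\beta)\rfloor$, since the method can ignore extra rows and the adversary can simulate them. Then $N\le n/2$ eventually. Choose $\beta'\in(0,\beta)$ with

$$(1-\varepsilon)(1-2\beta')\le(1-\varepsilon/2)(1-2\beta),$$

and let $d=\lceil\beta'N\rceil$. Then $\omega^{N-2d}\le T^{1-\varepsilon/2}$. By Lemma 1, $\pi_d=O(T^{-c'})$ for some $c'>0$. With $L=cT/n$, the right side of (11) is $O\big((T^{-c'}+T^{-\varepsilon/2})\log T\big)$, which tends to $0$. ∎

**Remark 1** (Comparison with earlier lower bounds). The lower bounds in [2, 3] exhibit an event on which one particular algorithm projects onto a corrupted hyperplane. A different rule could simply decline that step. Inequality (10) shows the price of declining: the method must then also stay nearly still on a batch that the adversary can produce with a typical number of corruptions. The likelihood ratio of the two explanations is about $\omega^{(1-2\beta)N}=e^{I(\beta)N}$, and this is the source of the constant.

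## 4 Numerical Values

The values below are evaluations of explicit formulas, and no proof depends on them.

By (2), $\lambda\Delta(\lambda)\approx0.997$ at $\lambda=2.45$ and $\lambda\Delta(\lambda)\approx1.005$ at $\lambda=2.46$. The root is $\lambda^*\approx2.454$, which gives $\beta_1\approx0.2895$. This is about $4.2$ times the level $0.069$ guaranteed for QRK in [1]. As $\beta\uparrow\beta_1$, the main quantile level in Algorithm 1 tends to $q\approx0.61$.

The table compares coefficients of $\log T$ in the batch size. The middle column is a lower bound on the coefficient in the guarantee of [1], at the level $q=0.75$ used in its examples.

| $\beta$ | $1/D_{\rm KL}(0.25\Vert\beta)$ | optimal coefficient $1/I(\beta)$ |
|---|---|---|
| 0.01 | 1.68 | 0.222 |
| 0.02 | 2.32 | 0.268 |
| 0.05 | 4.44 | 0.377 |

These coefficients are asymptotic in $T$. We have not optimized $c$ or $D_0$ in Theorem 1, so the table does not give a batch size for a specific horizon.

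## 5 Conclusion

In the streaming Massart model of [1] and in high dimension, changing the rule within the class of one-row methods raises the guaranteed corruption level from about 6.9% to about 28.95%, and no further. With $m$ update rows, the remaining gap to $\frac12$ has order $\sqrt{\log m/m}$. For convergence at rate $1-c/n$ from every initial point, the batch size can be reduced to $(1+o(1))\log T/I(\beta)$. For $n\ll T\le e^{o(n)}$, no scale-free or finite-state row-action method does better.

These results concern classes of methods, and they do not identify the exact threshold of QRK itself. The leading constant in Theorem 3 also remains open, between $\sqrt{1/32}$ and $\sqrt{\pi/8}$. Finally, the finite-state lower bound may need an extremely large initial error. It would be useful to quantify the trade-off between memory and batch size when that error lies in a known range.
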